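\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sig}{\operatorname{sigmoid}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\Ens}{\overline{\mathcal E}}
\newcommand{\heat}{\mathsf P}
\newcommand{\Frob}[1]{\lVert #1\rVert_{\mathrm F}}
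\title{Sharp Regret for Ensembles of Narrow Students:\\ A Critical Temperature and New Width Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how well the labels of a Gaussian quadratic teacher can be reproduced by a student of width $p$ that is drawn at random, independently of the input. The label then follows the averaged prediction of an ensemble, although only one member is evaluated. For eigenvalues $j^{-\gamma}$ and the canonical loss of the Gaussian link, we determine in closed form the leading-order regret of the best ensemble, over all projections and all measurable decoders. The smooth crossover known for a single student becomes a phase transition. The leading-order regret vanishes precisely when the inverse temperature, multiplied by the standard deviation of the spectral tail, is asymptotically at most $(1-1/\gamma)_+^\gamma$. For a general link we show that vanishing is equivalent to an explicit Gaussian deconvolution condition, which the logistic link never meets. Under logarithmic loss at fixed temperature, ensembles raise the width exponent from $2\gamma-1$ to exactly $(2\gamma-1)/(2-2\gamma)$ when $\gamma<1$, and give superpolynomial decay when $\gamma\ge1$. For deterministic labels they leave the exponent unchanged.
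\end{abstract}

\section{Introduction}

A model that generates labels is judged by the conditional law of its output. A narrow model can improve that law by varying, from one call to the next, the directions that it examines. The variation makes its output noisy, but a teacher at positive temperature is noisy too, and one noise can take the place of the other. This paper determines how far the substitution can be carried in the quadratic model of Shah \cite{shah}.

Let $X=(X_j)_{j\le d}$ have independent standard normal coordinates, fix $\gamma>1/2$, and put
\begin{equation}
 Z_j=X_j^2-1,\qquad \lambda_j=j^{-\gamma},\qquad
 F=\sum_{j\le d}\lambda_jZ_j,\qquad s_p^2=2\sum_{p<j\le d}\lambda_j^2 .
\end{equation}
A teacher with inverse link $G$ and inverse temperature $\tau$ emits a label $Y$ with $\Prob(Y=1\mid X)=G(\tau F)$. At $\tau=\infty$ the label is $\one_{\{F>0\}}$. A quadratic student predicts $G(X^\top SX-\operatorname{Tr}S)$, where $S\succeq0$ has rank at most $p$.

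Shah found the regret of the best such student for every matched canonical loss. For the Gaussian link $G=\Phi$ and $\tau s_p\to\eta\in(0,\infty]$, it is asymptotic to
\begin{equation}\label{eq:single}
 \rho_0s_p\bigl(\sqrt{\eta^{-2}+1}-\eta^{-1}\bigr),
\end{equation}
where $\rho_0$ is the limiting density of $F$ at zero \cite[Theorem 6.8]{shah}. Under logarithmic loss with $d/p\to\infty$, the regret has order $p^{-(2\gamma-1)}$ at fixed $\tau$ and $p^{-(\gamma-1/2)}$ at $\tau=\infty$. No measurable function of a $p$-dimensional projection improves these orders \cite[Theorem 6.1 and Corollary 5.8]{shah}.

Those lower bounds hold for each member of an ensemble. They do not pass to the average of the members' probabilities, because the regret is convex in the prediction. We therefore ask: \emph{what is the least regret over the convex hull of all predictors of width $p$, and does the crossover \eqref{eq:single} survive?}

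Replacing thermal noise by estimation noise is an established idea in Monte Carlo simulation \cite{ceperley,bardenet}. The closest version is that of Seita et al.\ \cite{seita}. They add a correction variable to an approximately Gaussian minibatch error so that the sum is nearly logistic. Our upper bounds use the same principle. That literature constructs and analyses particular tests, whereas the main difficulty here is a converse covering every random projection and every decoder.

Randomised low-rank approximation has been solved for other criteria. Benzing et al.\ \cite{benzing} found the unbiased rank-$p$ estimator of a matrix with least Frobenius variance, and Barnes, Cameron and Howard \cite{barnes} simplified its construction. Their lower bound applies the Eckart--Young theorem to an auxiliary matrix with a flattened spectrum, a device that we borrow. Harrow, Lowe and Witteveen \cite{harrow} found the mixture of sparse quantum states nearest to a pure state in trace distance. Their optimiser keeps the largest coordinates, samples intermediate ones at a common amplitude and discards the rest. Ours has the same three zones.

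In these matrix problems a mixture enters only through its first two moments. An average of nonlinear predictors has no such finite description, and we reduce to moments by a new exact calculation at the decision boundary. Our question also differs from that of Ruben et al.\ \cite{ruben}, who divide a fixed total number of random features among several regressors. We constrain only the width of each member.

\subsection{Summary of the contributions}

Define
\begin{equation}\label{eq:omega}
 \eta_c=(1-1/\gamma)_+^{\gamma},\qquad \omega(x)=x^{-2\gamma}(2\gamma x-2\gamma+1).
\end{equation}
For $\eta\in(\eta_c,\infty]$ there are unique numbers $0<x_0<1<x_1$ satisfying
\begin{equation}\label{eq:cutoffs}
 \omega(x_0)=-\eta^{-2},\qquad \int_{x_0}^{x_1}(x-1)x^{-\gamma-1}\dd x=0 .
\end{equation}
Set $\Omega(\eta)=\omega(x_1)\in(0,1)$ in this range, and $\Omega(\eta)=0$ for $0<\eta\le\eta_c$. Theorem~\ref{thm:main} shows that the counterpart of \eqref{eq:single} for ensembles is
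\begin{equation}
 \rho_0s_p\bigl(\sqrt{\eta^{-2}+\Omega(\eta)}-\eta^{-1}\bigr)+o(s_p).
\end{equation}
The lower bound allows arbitrary measurable members. It is attained by ensembles of diagonal quadratic students. For $\gamma=2$ the transition occurs at $\eta=1/4$, and for deterministic labels the regret is multiplied by $4/(3\sqrt3)$.

Theorem~\ref{thm:link} treats every continuous link with a finite first moment, for $0<\eta<\infty$. An ensemble can match the teacher to within $o(1/\tau)$ in total variation if and only if $\gamma>1$ and $G(\eta\,\cdot)$ is the convolution of a $[0,1]$-valued function with $\cN(0,\eta_c^{-2})$.

Theorem~\ref{thm:log} determines the exponent $a$ in the law $p^{-a+o(1)}$ for the logarithmic regret:
\begin{center}
\begin{tabular}{l|ccc}
 & fixed $\tau$, $\gamma<1$ & fixed $\tau$, $\gamma\ge1$ & $\tau=\infty$\\ \hline
single student \cite{shah} & $2\gamma-1$ & $2\gamma-1$ & $\gamma-1/2$\\
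ensemble & $(2\gamma-1)/(2-2\gamma)$ & $\infty$ & $\gamma-1/2$
\end{tabular}
\end{center}

\subsection{Notation and conventions}

Limits are taken as $p\to\infty$, with $d=d(p)\le\infty$ and $d/p\to\infty$. Thus $s_p^2\sim2p^{1-2\gamma}/(2\gamma-1)$. The standard normal density and distribution function are $\phi$ and $\Phi$. For a symmetric Hilbert--Schmidt matrix $D$ we write $f_D=\sum_{i,j}D_{ij}(X_iX_j-\delta_{ij})$, so that $\Var f_D=2\Frob D^2$. If $\Pi$ is an orthogonal projection of finite rank, then $\E[f_D\mid\Pi X]=f_{\Pi D\Pi}$.

Let $H_n=\sum_{j\le n}\lambda_jZ_j$ have density $\rho_n$. By \cite[Lemmas 5.9 and 6.4]{shah}, the densities with $n\ge3$ have a common bound $K$. They converge uniformly to a continuous density $\rho_\infty$, and $\rho_0=\rho_\infty(0)>0$.

\begin{definition}[Predictors and ensembles]
A predictor of width $p$ is a Borel function, with values in $[0,1]$, of $p$ fixed linear forms in $X$ having square-summable coefficients. An ensemble of width $p$ is an average $r(X)=\int r_\theta(X)\,m(\mathrm d\theta)$ of a jointly measurable family of such predictors, where $m$ is a probability measure. The set of these ensembles is $\cM_p$.
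\end{definition}

\subsection{Organisation of the paper}

Section~\ref{sec:flat} proves the variational bound in a Gaussian model of the boundary layer. Section~\ref{sec:profiles} constructs the extremal spectral profiles, and Section~\ref{sec:sharp} derives the sharp asymptotics. Section~\ref{sec:other} treats general links and logarithmic loss. Section~\ref{sec:discussion} records the limitations.

\section{Integrated variational bounds for averaged predictions}\label{sec:flat}

\subsection{The Gaussian canonical loss and its conjugate}

Let $A(u)=u\Phi(u)+\phi(u)$ and $\ell(e)=A(\Phi^{-1}(e))$, with $\ell(0)=0$ and $\ell(1)=\infty$. The canonical loss of the link $\Phi$ charges $\ell(|r-Y|)$ for the prediction $r$. Its Bayes risk at the probability $\Phi(v)$ is $\phi(v)$. The integrated loss identity \cite[Proposition 2.3]{shah} gives, for $a\in\R$ and $y>0$,
\begin{equation}\label{eq:identity}
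 \int_\R\ell\bigl(|\Phi(u/y)-\one_{\{u+a>0\}}|\bigr)\dd u=\frac{y^2+a^2}{2y}.
\end{equation}
The derivative of $\ell$ is expressed by the Mills ratio:
\begin{equation}\label{eq:mills}
 \ell'(\Phi(-m))=M(m):=\frac{\Phi(-m)}{\phi(m)}=\int_0^\infty e^{-tm-t^2/2}\dd t .
\end{equation}
Since $M$ decreases, $\ell$ is convex. Its conjugate $\ell^*(w)=\sup_{0\le e\le1}(we-\ell(e))$ is continuous and nondecreasing, with $\ell^*(0)=0$. For every weight $w\ge0$,
\begin{equation}\label{eq:fenchel}
 \ell(|r-Y|)\ge w|r-Y|-\ell^*(w).
\end{equation}
The right side is affine in $r$. As in the minimax view of boosting \cite{freund}, it is therefore enough to find one weight against which every individual predictor has a large error.

Fix $V>0$ and $0<k<1/2$, and let $\alpha\sim\cN(0,(1-2k)V^2)$. The label at position $u$ is $\one_{\{u+\alpha>0\}}$. We take the weight for which \eqref{eq:fenchel} is an equality at $r=\Phi(u/V)$:
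\begin{equation}\label{eq:weight}
 w(u,\alpha)=M\bigl(u\sgn(u+\alpha)/V\bigr),\qquad
 w_1=w\one_{\{u+\alpha>0\}},\qquad w_0=w\one_{\{u+\alpha<0\}} .
\end{equation}

\subsection{Weighted errors of threshold rules}

\begin{lemma}[Exact weighted error]\label{lem:W}
Let $(\alpha,\beta)$ be a centred Gaussian vector, and define
\[
 W(\beta)=\int_\R\E\bigl[w(u,\alpha)\one_{\{(u+\alpha)(u+\beta)<0\}}\bigr]\dd u .
\]
If $0\le\delta\le1$ and $\Var(\beta-\alpha/k)\ge V^2\{(1-k)^2/k^2-\delta^2\}$, then
\begin{equation}\label{eq:Wbound}
 W(\beta)\ge V\log\frac{2-\delta}{2k}.
\end{equation}
Moreover,
\begin{equation}\label{eq:conjugate}
 \int_\R\E\,\ell^*(w(u,\alpha))\dd u=V\log(1/k)-(1-k)V .
\end{equation}
\end{lemma}

\begin{proof}
By scaling we may take $V=1$. Put
\[
 \sigma^2=\Var(\beta-\alpha),\qquad \kappa=\Cov(\alpha,\beta-\alpha),\qquad
 \Delta=(\kappa^2+2k\sigma^2)^{1/2}.
\]
We claim that
\begin{equation}\label{eq:Wexact}
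 W(\beta)=\log\frac{2k+\Delta-\kappa}{2k}.
\end{equation}
Both sides vanish if $\sigma=0$, so suppose that $\sigma>0$. The two signs of $a=u+\alpha$ contribute equally. By \eqref{eq:mills} and exponential tilting,
\[
 W=2\int_0^\infty\E\bigl[M(a-\alpha)\one_{\{\beta-\alpha<-a\}}\bigr]\dd a
 =2\int_0^\infty\!\!\int_0^\infty e^{-ta-kt^2}\,
 \Phi\Bigl(-\frac{a+t\kappa}{\sigma}\Bigr)\dd a\dd t .
\]
Substitute $a=ty$ and write the last factor as $\int_y^\infty(t/\sigma)\phi(t(z+\kappa)/\sigma)\dd z$. Integrate first in $t$, using $\int_0^\infty t^2\phi(t\sqrt R)\dd t=R^{-3/2}/2$, and then in $y$. This gives
\begin{align*}
 W&=\frac1\sigma\int_0^\infty\!\!\int_0^z
 \Bigl(2y+2k+\frac{(z+\kappa)^2}{\sigma^2}\Bigr)^{-3/2}\dd y\dd z\\
 &=\int_0^\infty\Bigl\{(z^2+2\kappa z+\Delta^2)^{-1/2}
 -(z^2+2(\kappa+\sigma^2)z+\Delta^2)^{-1/2}\Bigr\}\dd z
 =\log\frac{\Delta+\kappa+\sigma^2}{\Delta+\kappa}.
\end{align*}
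Since $\sigma^2/(\Delta+\kappa)=(\Delta-\kappa)/(2k)$, the claim follows.

Expanding the variance of $\beta-\alpha/k=(\beta-\alpha)-(1-k)\alpha/k$ shows that
\[
 \Delta^2=(2-2k+\kappa)^2+2k\bigl\{\Var(\beta-\alpha/k)-(1-k)^2/k^2\bigr\}.
\]
The hypothesis thus gives $\Delta+\delta\ge2-2k+\kappa$, and \eqref{eq:Wexact} yields \eqref{eq:Wbound}.

Finally, let $\beta$ be standard normal and independent of $\alpha$. Then $\kappa=2k-1$ and $\Delta=1$, so $W(\beta)=\log(1/k)$. In this case $W(\beta)=\int\E[we]\dd u$ with $e=|\Phi(u)-\one_{\{u+\alpha>0\}}|$. We have $\ell^*(w)=we-\ell(e)$ almost everywhere, and $\int\E\,\ell(e)\dd u=1-k$ by \eqref{eq:identity}. This proves \eqref{eq:conjugate}.
\end{proof}

\subsection{Optimality of threshold rules}

\begin{definition}[Gaussian observation]
A Gaussian observation is a centred Gaussian vector $(\xi,\alpha_1,\alpha_2)$ in which $\alpha_1$ is independent of $(\xi,\alpha_2)$. We put $\alpha=\alpha_1+\alpha_2$ and, for nonnegative Borel functions $v_0,v_1$ on $\R^2$,
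\[
 \cR(v_0,v_1)=\int_\R\E\min_{i\in\{0,1\}}\E[v_i(h+\xi,\alpha)\mid\alpha_1]\dd h .
\]
\end{definition}

This is the least weighted error of an observer who sees $(h,\alpha_1)$ when the true position is $u=h+\xi$.

\begin{proposition}[Bound for arbitrary decoders]\label{prop:flat}
Let $0\le\delta\le1$, and suppose that a Gaussian observation satisfies
\[
 \Var\alpha=(1-2k)V^2,\qquad
 \Var(\xi+\alpha_2/k)\ge V^2\{(1-k)^2/k^2-\delta^2\}.
\]
Then $\cR(w_0,w_1)\ge V\log\{(2-\delta)/(2k)\}$.
\end{proposition}

\begin{proof}
Take $V=1$. We first show that, for some constant $c$, the difference $\E[(w_1-w_0)(h+\xi,\alpha)\mid\alpha_1]$ has the sign of $h+c\alpha_1$.

Put $m=h+\alpha_1$, $\chi=\xi+\alpha_2$ and $\sigma^2=\Var\chi$, so that $u+\alpha=m+\chi$. If $\sigma=0$, take $c=1$. Otherwise write $\alpha_2=b\chi+\alpha_3$ with $\alpha_3$ independent of $\chi$, and let $\varsigma=(1-\Var\alpha_3)^{1/2}$. Since $\Var\alpha_2<1$, we have $\varsigma>|b|\sigma$. Condition on $m+\chi=\sigma x$, insert \eqref{eq:mills} with $t=y/\varsigma$, and average over $\alpha_3$. The result is
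\[
 \E[w_1\mid\alpha_1]=\frac{\phi(m/\sigma)}{\varsigma}
 \int_0^\infty\!\!\int_0^\infty
 \exp\Bigl(-\frac{x^2+y^2}{2}-\frac{(1-b)\sigma}{\varsigma}xy+l_1x+l_2y\Bigr)\dd x\dd y,
\]
where $l_1=m/\sigma$ and $l_2=(\alpha_1-bm)/\varsigma$. The integral converges because $(1-b)\sigma/\varsigma>-1$.

The formula for $w_0$ is obtained by negating $l_1$ and $l_2$. The quadratic part of the exponent is symmetric in $x$ and $y$, and
\[
 \sinh(l_1x+l_2y)+\sinh(l_1y+l_2x)
 =2\sinh\frac{(l_1+l_2)(x+y)}2\cosh\frac{(l_1-l_2)(x-y)}2 .
\]
The difference therefore has the sign of $l_1+l_2$. This is a linear form in $(h,\alpha_1)$ in which $h$ has coefficient $1/\sigma-b/\varsigma>0$, as required.

The minimum defining $\cR$ is thus attained by predicting $\one_{\{h+c\alpha_1>0\}}$. The substitution $u=h+\xi$ gives $\cR(w_0,w_1)=W(\beta)$ with $\beta=c\alpha_1-\xi$. By independence,
\[
 \Var(\beta-\alpha/k)=(c-1/k)^2\Var\alpha_1+\Var(\xi+\alpha_2/k),
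\]
and Lemma~\ref{lem:W} applies.
\end{proof}

\section{Extremal spectral profiles}\label{sec:profiles}

\subsection{The two spectral cut-offs}

Write $\lambda(x)=x^{-\gamma}$. A \emph{profile} is a continuous function $f$ on $(0,\infty)$ such that $f/\lambda$ is bounded. We set
\[
 Q_p[f]=\frac{p^{-\gamma}}{s_p}\sum_{j\le d}f(j/p)Z_j,\qquad
 \|f\|_{>x}^2=(2\gamma-1)\int_x^\infty f^2,\qquad \|f\|=\|f\|_{>0}.
\]
Then $Q_p[\lambda]=F/s_p$. For $x>0$, the terms of $Q_p[f]$ with $j>xp$ have total variance tending to $\|f\|_{>x}^2$, and their coefficients are $O(p^{-1/2})$.

\begin{lemma}[Existence of the cut-offs]\label{lem:cutoffs}
For $\eta\in(\eta_c,\infty]$ the equations \eqref{eq:cutoffs} have a unique solution with $0<x_0<1<x_1$, and $0<\omega(x_1)<1$. If $\gamma>1$ and $\eta\downarrow\eta_c$, then $x_1\to\infty$.
\end{lemma}

\begin{proof}
We have $\omega'(x)=2\gamma(2\gamma-1)(1-x)x^{-2\gamma-1}$. Hence $\omega$ increases from $-\infty$ to $1$ on $(0,1]$ and then decreases to $0$. This determines $x_0$.

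The integral in \eqref{eq:cutoffs} is negative at $x_1=1$ and increases strictly with $x_1>1$. It tends to infinity if $\gamma\le1$. If $\gamma>1$, it tends to $x_0^{-\gamma}\{x_0/(\gamma-1)-1/\gamma\}$, which is positive exactly when $x_0>1-1/\gamma$. Since $\omega(1-1/\gamma)=-\eta_c^{-2}$, this is the condition $\eta>\eta_c$. As $\eta\downarrow\eta_c$ that limit tends to zero. It equals $\int_{x_1}^\infty(x-1)x^{-\gamma-1}\dd x$, so $x_1\to\infty$.
\end{proof}

\subsection{Bias and variance identities}

For $\eta\in(\eta_c,\infty]$ put $\theta=\lambda(x_0)$ and $k=\lambda(x_1)/\theta\in(0,1)$. Define an inclusion probability $\pi$ and an amplitude $\nu$ by
\begin{equation}\label{eq:profiles}
 (\pi(x),\nu(x))=
 \begin{cases}
 (1,\ \lambda(x)),&x\le x_0,\\[2pt]
 \Bigl(\dfrac{\lambda(x)-k\theta}{(1-k)\theta},\ \theta\Bigr),&x_0\le x\le x_1,\\[8pt]
 (0,\ \lambda(x)/k),&x\ge x_1 .
 \end{cases}
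\end{equation}
Both functions are continuous and nonincreasing. The associated mean profile, bias and sampling variance are
\[
 \mu=\pi\nu,\qquad B=\|\lambda-\mu\|>0,\qquad
 V^2=(2\gamma-1)\int_0^\infty\pi(1-\pi)\nu^2 .
\]

\begin{lemma}[Profile identities]\label{lem:profiles}
We have $\int_0^\infty\pi=1$ and $\nu=\mu+(\lambda-\mu)/k$. Furthermore,
\begin{gather}
 \|\nu\|_{>1}^2=\Omega(\eta)/k^2=B^2/k^2+V^2,\label{eq:id1}\\
 (1-k)^2V^2=\Omega(\eta)+\eta^{-2},\qquad B^2+\eta^{-2}=(1-2k)V^2.\label{eq:id2}
\end{gather}
In particular $k<1/2$. If $\gamma>1$ and $\eta\downarrow\eta_c$, then $B\to0$ and $V\to1/\eta_c$.
\end{lemma}

\begin{proof}
Integration by parts gives $\int\pi-1=-\int_{x_0}^{x_1}(x-1)\pi'(x)\dd x$, which vanishes by \eqref{eq:cutoffs}. The relation $\lambda=k\nu+(1-k)\mu$ holds in each of the three zones.

Direct integration gives
\[
 k^2\|\nu\|_{>1}^2=(2\gamma-1)(x_1-1)x_1^{-2\gamma}+x_1^{1-2\gamma}=\omega(x_1).
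\]
Since $\lambda-\mu=k(1-\pi)\nu$, we have $B^2/k^2+V^2=(2\gamma-1)\int(1-\pi)\nu^2$. This equals $\|\nu\|_{>1}^2$, because $\nu$ is constant on $[x_0,x_1]$ and $\int_{x_0}^{x_1}(1-\pi)=x_1-1$. This proves \eqref{eq:id1}.

Another integration by parts, with the relation $\int_{x_0}^{x_1}(x-1)\lambda'\dd x=0$, yields
\[
 (1-k)^2V^2=(2\gamma-1)\int_{x_0}^{x_1}(\lambda-k\theta)(\theta-\lambda)\dd x
 =2(2\gamma-1)\int_{x_0}^{x_1}(x-1)\lambda\lambda'\dd x
 =\omega(x_1)-\omega(x_0).
\]
This is the first identity in \eqref{eq:id2}. The second follows on substituting $\Omega=B^2+k^2V^2$. As $\eta\downarrow\eta_c>0$, Lemma~\ref{lem:cutoffs} gives $k\to0$ and $\Omega\to0$, which proves the last assertion.
\end{proof}

\begin{remark}[Hyperbolic interpretation]
The following picture explains the choice of profiles, although the proofs do not depend on it. Let $T=1/\eta>0$. By \eqref{eq:identity}, a prediction with profile $\mu$ and transition width $y$ has integrated loss
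\[
 \frac{\|\lambda-\mu\|^2+T^2+y^2}{2y}=T\cosh\operatorname{dist}\bigl((\lambda,T),(\mu,y)\bigr),
\]
where the distance is that of the hyperbolic upper half-space. Single students lie on vertical lines above the matrices of rank at most $p$. When the fluctuations between members are Gaussian, averaging their probabilities averages the coordinates $(\mu,\|\mu-\lambda\|^2+y^2)$, in which geodesics are straight. This suggests projecting the teacher onto the hyperbolic convex hull of the single students. The nearest point is $(\mu,V)$, and the supporting hemisphere has centre $\nu$ and radius $\|\nu\|_{>1}$. Proposition~\ref{prop:flat} shows that non-Gaussian mixtures and other decoders do no better.
\end{remark}

\section{Sharp asymptotics for ensembles}\label{sec:sharp}

\subsection{Localisation over arbitrary projections}

Let $\mu$ be any profile that equals $\lambda$ on $(0,\epsilon]$. Let $c\in\R$ be such that $\nu=\mu+c(\lambda-\mu)$ is nonnegative and nonincreasing. Given $T_p\to T\in[0,\infty)$ and a standard normal variable $L$ independent of $X$, put
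\begin{equation}\label{eq:ualpha}
 u_p=Q_p[\mu],\qquad \alpha_p=Q_p[\lambda-\mu]+T_pL .
\end{equation}
Let $\cC$ be the set of Gaussian observations for which
\begin{equation}\label{eq:C}
 \Var\alpha=\|\lambda-\mu\|^2+T^2,\quad
 \Var\xi\le\|\mu\|_{>\epsilon}^2,\quad
 \Var(\xi+c\alpha_2)\ge\|\nu\|_{>1+\epsilon}^2+c^2T^2 .
\end{equation}
We regard $\cC$ as a compact set of covariance matrices.

\begin{lemma}[Localisation]\label{lem:local}
\textup{(i)} If $g(u,a)$ is bounded and continuous and vanishes for large $|u|$, then
\[
 s_p^{-1}\E\,g(u_p,\alpha_p)\to\rho_0\int_\R\E\,g(u,\alpha)\dd u,
 \qquad \alpha\sim\cN(0,\|\lambda-\mu\|^2+T^2).
\]
\textup{(ii)} Let $v_0,v_1$ be nonnegative and lower semicontinuous, and let $z<\inf_\cC\cR(v_0,v_1)$. There are continuous, compactly supported functions $0\le\tilde v_i\le v_i$ such that
\[
 \liminf_{p\to\infty}\ s_p^{-1}\inf_{r\in\cM_p}
 \E\bigl[\tilde v_0(u_p,\alpha_p)r+\tilde v_1(u_p,\alpha_p)(1-r)\bigr]\ge\rho_0z .
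\]
\end{lemma}

\begin{proof}
Put $n=\lfloor\epsilon p\rfloor$ and $X'=(X_j)_{j>n}$. Then $u_p=H_n/s_p+f_{D_1}$ and $\alpha_p=f_{D_2}+T_pL$, where $D_1,D_2$ are diagonal matrices acting on $X'$. Their Frobenius norms are bounded and their operator norms are $O(p^{-1/2})$.

Let $C$ be any symmetric matrix with these two properties, and let $b$ be a fixed square-summable vector. In an eigenbasis of $C$, with eigenvalues $c_j$,
\begin{equation}\label{eq:cf}
 \begin{aligned}
 \E\,e^{i(f_C+2b^\top X')}&=\prod_j\frac{\exp\{-ic_j-2b_j^2/(1-2ic_j)\}}{(1-2ic_j)^{1/2}}\\
 &=\exp\bigl\{-(\Frob C^2+2|b|^2)(1+O(p^{-1/2}))\bigr\}.
 \end{aligned}
\end{equation}
In particular $\alpha_p$ converges in law to $\alpha$. Integrating over $H_n$ gives
\[
 s_p^{-1}\E\,g(u_p,\alpha_p)=\int_\R\E\bigl[\rho_n(s_p(u-f_{D_1}))\,g(u,\alpha_p)\bigr]\dd u .
\]
The density factor is bounded and tends to $\rho_0$ in probability. This proves (i).

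For (ii), choose nonnegative, continuous, compactly supported functions increasing to $v_0$ and $v_1$. The corresponding values of $\cR$ increase to $\cR(v_0,v_1)$. By Fatou's lemma they are lower semicontinuous on $\cC$. Compactness therefore supplies one pair with $\cR(\tilde v_0,\tilde v_1)>z$ throughout $\cC$. The expectation in (ii) is affine in $r$, so it suffices to bound it along an arbitrary sequence of single predictors $r_p$.

Delete the first $n$ coefficients of the linear forms used by $r_p$, and let $\Pi$ project onto the span of the resulting vectors. Then $\Pi$ has rank at most $p$, and $r_p$ is a function of $(X_1,\ldots,X_n,\Pi X')$. Set
\[
 m_p=f_{\Pi D_1\Pi},\qquad \xi_p=f_{D_1}-m_p,\qquad
 \alpha_{1p}=f_{\Pi D_2\Pi},\qquad \alpha_{2p}=\alpha_p-\alpha_{1p}.
\]
The variable $\alpha_{1p}$ is uncorrelated with $(\xi_p,\alpha_{2p})$. Any subsequence has a further subsequence along which the covariance of $(\xi_p,\alpha_{1p},\alpha_{2p})$ converges to that of a Gaussian observation $(\xi,\alpha_1,\alpha_2)$.

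The first two conditions in \eqref{eq:C} are immediate. The diagonal entries of $D=D_1+cD_2$ are nonnegative and nonincreasing, so the Eckart--Young theorem gives
\[
 \Var(\xi_p+c\alpha_{2p})=2\Frob{D-\Pi D\Pi}^2+c^2T_p^2\ge2\sum_{j>n+p}D_{jj}^2+c^2T_p^2 .
\]
This gives the third condition. Hence the limit belongs to $\cC$.

Now let $D$ be any fixed linear combination of $D_1$ and $D_2$. Given $\Pi X'$, the variable $f_{D-\Pi D\Pi}$ has the form treated in \eqref{eq:cf}, with
\[
 C=(I-\Pi)D(I-\Pi),\qquad b=(I-\Pi)D\Pi X'.
\]
Here $\Frob C^2+2\E|b|^2=\Frob{D-\Pi D\Pi}^2$, and $\Var|b|^2\le2\|D\|_{\rm op}^2\Frob D^2\to0$. The conditional characteristic function of $(\xi_p,\alpha_{2p})$ thus converges in probability, at each argument, to that of $(\xi,\alpha_2)$. Define
\[
 \bar v_{ip}(h,a)=\E[\tilde v_i(h+\xi_p,a+\alpha_{2p})\mid\Pi X'],\qquad
 \bar v_i(h,a)=\E\,\tilde v_i(h+\xi,a+\alpha_2).
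\]
Then $\E\sup_{h,a}|\bar v_{ip}-\bar v_i|\to0$. This follows by Fourier inversion for smooth compactly supported functions, and by uniform approximation for $\tilde v_i$. Also, $\alpha_{1p}$ converges in law to $\alpha_1$ by \eqref{eq:cf}.

Condition on $(X_1,\ldots,X_n,\Pi X')$ and substitute $h=H_n/s_p+m_p$. For every $R>0$,
\[
 s_p^{-1}\E[\tilde v_0r_p+\tilde v_1(1-r_p)]
 \ge\int_{-R}^R\E\Bigl[\rho_n(s_p(h-m_p))\min_i\bar v_{ip}(h,\alpha_{1p})\Bigr]\dd h .
\]
The right side tends to $\rho_0\int_{-R}^R\E\min_i\bar v_i(h,\alpha_1)\dd h$. Letting $R\to\infty$ gives $\rho_0\cR(\tilde v_0,\tilde v_1)>\rho_0z$.
\end{proof}

\subsection{Random spectral truncation}

Take the profiles \eqref{eq:profiles} belonging to some parameter $\eta'\in(\eta_c,\infty]$. Form a random set $I$, independent of $X$, by including each index $j$ independently with probability $\pi_j=\pi((1+p^{-1/4})j/p)$, and then conditioning on $|I|\le p$. With $a_j=s_p^{-1}p^{-\gamma}\nu(j/p)$, write
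\begin{equation}\label{eq:sample}
 \sum_{j\in I}a_jZ_j=Q_p[\mu]+\zeta_p .
\end{equation}
We denote the average over $I$ by $\E_I$.

\begin{lemma}[Gaussian sampling noise]\label{lem:sample}
The variable $\zeta_p$ does not depend on the coordinates $j\le x_0p/2$, and $\sup_p\E\,\zeta_p^4<\infty$. The $1$-Wasserstein distance between its conditional law given $X$ and $\cN(0,V^2)$ tends to zero in mean.
\end{lemma}

\begin{proof}
We have $\zeta_p=\sum_j(\one_{\{j\in I\}}-\pi(j/p))a_jZ_j$. Only indices $x_0p/2<j\le x_1p$ contribute, and for these $a_j=O(p^{-1/2})$. This proves the first two assertions.

Since $\pi$ is nonincreasing with integral one, $\sum_j\pi_j\le p/(1+p^{-1/4})$. By Chebyshev's inequality, the event $|I|\le p$ has probability tending to one. The conditioning therefore does not affect weak limits.

Without the conditioning, $\zeta_p$ is a sum of independent terms given $X$. Its conditional mean tends to zero in $L^2$. Its conditional variance $\sum_j\pi_j(1-\pi_j)a_j^2Z_j^2$ has expectation tending to $V^2$ and variance $O(1/p)$. The sum of the conditional third absolute central moments has expectation $O(p^{-1/2})$. By Lyapunov's theorem, the conditional distribution function converges in probability to $\Phi(x/V)$ at every $x$. The expected absolute difference is $O((1+x^4)^{-1})$ by the moment bound, and integration in $x$ completes the proof.
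\end{proof}

\subsection{Exact ensemble crossover}

For the teacher $q=\Phi(\tau F)$, define
\[
 \Ens^{\Phi}_{p,\tau}=\inf_{r\in\cM_p}\E\,\ell(|r-Y|)-\E\,\ell(|q-Y|).
\]

\begin{theorem}[Sharp ensemble regret]\label{thm:main}
If $\tau_p\in(0,\infty]$ and $\tau_ps_p\to\eta\in(0,\infty]$, then
\[
 \frac{\Ens^{\Phi}_{p,\tau_p}}{\rho_0s_p}\longrightarrow
 \sqrt{\eta^{-2}+\Omega(\eta)}-\eta^{-1}.
\]
The limit is zero if and only if $\eta\le\eta_c$. It is unchanged when the members are restricted to the students $\Phi(f_S)$ with $S$ diagonal, positive semidefinite and of rank at most $p$.
\end{theorem}

\begin{proof}
Put $T_p=1/(\tau_ps_p)$ and $T=1/\eta$. The Bayes risk is zero when $\tau_p=\infty$. Otherwise it is $\tau_p^{-1}\int\phi(v)\rho_d(v/\tau_p)\dd v$. In either case it equals $\rho_0s_p(T+o(1))$. We must therefore show that the least expected loss is asymptotic to $\rho_0s_p\sqrt{T^2+\Omega(\eta)}$. For any profile $\mu$ in \eqref{eq:ualpha}, we may realise the label as $Y=\one_{\{u_p+\alpha_p>0\}}$.

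\emph{Lower bound.} For $\eta\le\eta_c$ it follows from nonnegativity of the regret. Otherwise use the profiles belonging to $\eta$, take $c=1/k$, and fix $\delta\in(0,1)$. By Lemma~\ref{lem:profiles},
\[
 \|\lambda-\mu\|^2+T^2=(1-2k)V^2,\qquad
 \|\nu\|_{>1}^2+T^2/k^2=V^2(1-k)^2/k^2 .
\]
For sufficiently small $\epsilon<x_0$, every observation in $\cC$ thus satisfies the hypotheses of Proposition~\ref{prop:flat}.

The weights $w_0,w_1$ in \eqref{eq:weight} are lower semicontinuous. Apply Lemma~\ref{lem:local}(ii) to them with $z=V\log\{(2-\delta)/(2k)\}-\delta$, and put $\tilde w=\tilde w_0+\tilde w_1\le w$. At the argument $(u_p,\alpha_p)$, inequality \eqref{eq:fenchel} reads
\[
 \ell(|r-Y|)\ge\tilde w_0r+\tilde w_1(1-r)-\ell^*(\tilde w).
\]
The function $\ell^*(\tilde w)$ is continuous, compactly supported and at most $\ell^*(w)$. Lemma~\ref{lem:local} and \eqref{eq:conjugate} give
\[
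 \liminf_{p\to\infty}\frac{\inf_{r\in\cM_p}\E\,\ell(|r-Y|)}{\rho_0s_p}
 \ge(1-k)V+V\log(1-\delta/2)-\delta .
\]
Let $\delta\downarrow0$ and use $(1-k)V=\sqrt{T^2+\Omega(\eta)}$.

\emph{Upper bound.} Use the profiles of any $\eta'>\eta_c$. Fix $y>V$ and put $\varsigma=\sqrt{y^2-V^2}$. Let $S_I$ be the diagonal matrix with entries $\one_{\{j\in I\}}a_j/\varsigma$. It is positive semidefinite and has rank at most $p$. By \eqref{eq:sample}, the ensemble $r_p=\E_I\Phi(f_{S_I})$ equals $R_p(u_p)$, where
\[
 R_p(u)=\E_I\Phi((u+\zeta_p)/\varsigma).
\]
By Lemma~\ref{lem:sample}, $R_p(u)\to\Phi(u/y)$ in probability for each $u$.

Put $n=\lfloor x_0p/2\rfloor$ and $m_p=u_p-H_n/s_p$. Since $H_n$ is independent of $(m_p,\alpha_p,R_p)$,
\begin{equation}\label{eq:upperint}
 s_p^{-1}\E\,\ell(|r_p-Y|)=\int_\R\E\Bigl[\rho_n(s_p(u-m_p))\,
 \ell\bigl(|R_p(u)-\one_{\{u+\alpha_p>0\}}|\bigr)\Bigr]\dd u .
\end{equation}
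For fixed $u$, the expression in square brackets converges in law to $\rho_0\ell(|\Phi(u/y)-\one_{\{u+\alpha>0\}}|)$, with $\alpha\sim\cN(0,B^2+T^2)$. By convexity of $\ell$, it is almost surely at most $K\E_IJ(u)$, where
\[
 J(u)=A\bigl(-\sgn(u+\alpha_p)(u+\zeta_p)/\varsigma\bigr)\le1+|u+\zeta_p|/\varsigma .
\]
It is therefore bounded in $L^2$, uniformly for $|u|\le R$. We may pass to the limit on each such interval.

For $|u|>R$ we distinguish two events. If $|\alpha_p|+|\zeta_p|\le R/2$, then $J(u)\le A(-|u|/(2\varsigma))$, which is integrable. On the complementary event we use \eqref{eq:identity}, which gives $\int_\R J=\{\varsigma^2+(\alpha_p-\zeta_p)^2\}/(2\varsigma)$. The fourth moments of $\alpha_p$ and $\zeta_p$ are bounded. The contribution of $|u|>R$ to \eqref{eq:upperint} thus tends to zero as $R\to\infty$, uniformly in $p$. By \eqref{eq:identity},
\begin{equation}\label{eq:upperlimit}
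 \frac{\E\,\ell(|r_p-Y|)}{\rho_0s_p}\longrightarrow\frac{B^2+T^2+y^2}{2y}.
\end{equation}

If $\eta>\eta_c$, take $\eta'=\eta$ and let $y\downarrow V$. By \eqref{eq:id2}, the right side of \eqref{eq:upperlimit} tends to $(1-k)V$, as required. If $\eta\le\eta_c$, fix $y>T$ and let $\eta'\downarrow\eta_c$. Then $B\to0$ and $V\to1/\eta_c<y$. Letting $y\downarrow T$ gives the value $T$.
\end{proof}

\begin{example}
For $\gamma=2$ we have $\eta_c=1/4$, and the second equation in \eqref{eq:cutoffs} becomes $1/x_0+1/x_1=2$. With $t=1/x_1\in(0,2/3]$,
\[
 \eta^{-2}=(2-t)^3(2-3t),\qquad \Omega(\eta)=t^3(4-3t).
\]
Deterministic labels correspond to $t=2/3$. Each member then keeps about the first $3p/4$ coordinates and samples about $p/4$ more from those between $3p/4$ and $3p/2$. The regret is asymptotic to $4\rho_0s_p/(3\sqrt3)$, compared with $\rho_0s_p$ for one student.
\end{example}

\section{General links and logarithmic loss}\label{sec:other}

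\subsection{Characterisation of asymptotically exact sampling}

The teacher's transition layer has probability of order $1/\tau$, which sets the natural scale for the total variation error. We now determine when an ensemble has negligible error on this scale. Let $\heat_t$ denote convolution with $\cN(0,t)$.

\begin{theorem}[Deconvolution criterion]\label{thm:link}
Let $G$ be a continuous distribution function with a finite first absolute moment. Suppose that $\tau_ps_p\to\eta\in(0,\infty)$, and put $q_p=G(\tau_pF)$ and $G_\eta(x)=G(\eta x)$. The following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] $\tau_p\inf_{r\in\cM_p}\E|r-q_p|\to0$.
\item[\textup{(b)}] $\tau_p\inf_{r\in\cM_p}\E(r-q_p)^2\to0$.
\item[\textup{(c)}] $\gamma>1$, and $G_\eta=\heat_{\eta_c^{-2}}\psi$ for some Borel function $\psi:\R\to[0,1]$.
\end{enumerate}
If \textup{(c)} fails, the sequences in \textup{(a)} and \textup{(b)} have positive lower limits.
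\end{theorem}

\begin{proof}
Clearly (a) implies (b).

Assume (c). We have $\int_{-\infty}^0\psi\le2\int_{-\infty}^0G_\eta<\infty$, and similarly $\int_0^\infty(1-\psi)<\infty$. The function $t\mapsto\int|\psi(u+t)-\psi(u)|\dd u$ is therefore finite, subadditive and continuous at zero. For each $\delta>0$ it is at most $\delta+C_\delta|t|$.

Take the profiles of $\eta'>\eta_c$ and the ensemble $r_p=\E_I\psi(\sum_{j\in I}a_jZ_j)$. Integrating over $H_n$ as in \eqref{eq:upperint} gives
\[
 s_p^{-1}\E|r_p-q_p|\le K\,\E\int_\R
 \bigl|\E_I\psi(u+\zeta_p)-G\bigl(\tau_ps_p(u+Q_p[\lambda-\mu])\bigr)\bigr|\dd u .
\]
Compare both terms with $G_\eta(u)$. For the first, use Lemma~\ref{lem:sample} and the bound on translations of $\psi$. For the second, translating a distribution function by $t$ moves it by $|t|$ in $L^1$, and $G(\tau_ps_p\,\cdot)-G_\eta\to0$ in $L^1$. The upper limit of the display is thus at most $K(\delta+C_\delta|V-1/\eta_c|+B)$. Let $\eta'\downarrow\eta_c$ and then $\delta\downarrow0$ to obtain (a).

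Finally, suppose that $\E(r_p-q_p)^2=o(s_p)$ along a subsequence, with $r_p\in\cM_p$. Take the profiles of a finite $\eta'>\eta_c$, and put $b=\|\lambda-\nu\|=(1-k)B/k$ and $t=b^2+\eta'^{-2}$. Lemma~\ref{lem:profiles} gives $t<\|\nu\|_{>1}^2$. Choose $\epsilon<x_0$ with $t\le\|\nu\|_{>1+\epsilon}^2$.

Apply Lemma~\ref{lem:local} with $\nu$ in the role of $\mu$, with $c=0$ and with $T_p=0$. Let $g\in C_c(\R)$. Every observation in $\cC$ has $\Var\xi\ge t$, so Jensen's inequality gives
\[
 \cR(g_-,g_+)=\int g_+-\int(\heat_{\Var\xi}\,g)_+\ge\int g_+-\int(\heat_tg)_+ .
\]
Since $g_-r+g_+(1-r)=g_+-gr$, the lemma yields
\[
 \limsup s_p^{-1}\E[g(u_p)r_p]\le\rho_0\int(\heat_tg)_+,\qquad
 s_p^{-1}\E[g(u_p)q_p]\to\rho_0\int g\,\heat_{b^2}G_\eta .
\]
As $\E\,g(u_p)^2=O(s_p)$, the Cauchy--Schwarz inequality gives $\E[g(u_p)(r_p-q_p)]=o(s_p)$. Hence
\[
 \int g\,\heat_{b^2}G_\eta\le\int(\heat_tg)_+=\sup_{0\le\psi\le1}\int g\,\heat_t\psi
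\]
for every $g\in C_c$, and therefore for every $g\in L^1$.

The set $\{\heat_t\psi:0\le\psi\le1\}$ is convex and weak-$*$ compact in $L^\infty$. By separation it contains $\heat_{b^2}G_\eta$. Gaussian convolution is injective on bounded functions, so $G_\eta=\heat_{\eta'^{-2}}\psi_{\eta'}$ with $0\le\psi_{\eta'}\le1$. In particular $G_\eta$ has Lipschitz constant at most $\phi(0)\eta'$. If $\gamma\le1$, letting $\eta'\downarrow0$ gives a contradiction. If $\gamma>1$, any weak-$*$ limit point of $\psi_{\eta'}$ as $\eta'\downarrow\eta_c$ satisfies (c).
\end{proof}

\begin{remark}
A Gaussian convolution of a bounded function extends to an entire function, whereas the sigmoid has complex poles. Condition (c) therefore fails for the logistic link at every $\eta>0$. By Pinsker's inequality, the logarithmic regret of ensembles is then bounded below by a positive multiple of $s_p$. The occurrence of the transition thus depends on the link, although the normalised crossover for one student does not \cite{shah}.
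\end{remark}

\subsection{Width exponents under logarithmic loss}

For $q=\sig(\tau F)$, let $\Ens^{\log}_{p,\tau}$ be the infimum over $r\in\cM_p$ of the expected divergence $\E\,D_{\rm KL}(\operatorname{Bern}(q)\,\|\operatorname{Bern}(r))$.

\begin{theorem}[Ensemble width exponents]\label{thm:log}
Let $d=\infty$. For fixed $0<\tau<\infty$,
\[
 \lim_{p\to\infty}\frac{-\log\Ens^{\log}_{p,\tau}}{\log p}=
 \begin{cases}
 (2\gamma-1)/(2-2\gamma),&1/2<\gamma<1,\\
 \infty,&\gamma\ge1 .
 \end{cases}
\]
For deterministic labels, $\Ens^{\log}_{p,\infty}\asymp p^{1/2-\gamma}$.
\end{theorem}

\begin{proof}
\emph{Lower bound for $\gamma<1$.} Gaussian integration by parts gives $\E[Z_jq]=2\tau\lambda_j\E[X_j^2\sig'(\tau F)]$. The last expectation is positive. It tends to $\E\sig'(\tau F)>0$, because $Z_j\to0$ weakly in $L^2$. Thus $U=\sum_{j\le N}Z_j$ satisfies $\E[qU]\ge cN^{1-\gamma}$, with $c>0$ independent of $N$.

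The conditional expectation of $U$ given $p$ linear forms is $f_D$, where $D$ has rank at most $p$ and operator norm at most one. Hence $\E[rU]\le\sqrt{2p}$ for every predictor of width $p$, and so for every $r\in\cM_p$. Choose $N\asymp p^{1/(2-2\gamma)}$ with $cN^{1-\gamma}\ge2\sqrt{2p}$. By the inequalities of Pinsker and Cauchy--Schwarz, the regret is at least
\[
 2\E(q-r)^2\ge\frac{(\E[(q-r)U])^2}{N}\ge\frac{2p}{N}\asymp p^{-(2\gamma-1)/(2-2\gamma)} .
\]

\emph{Upper bound.} We use random neurons, together with a classical bias correction by truncated deconvolution (compare the iterated corrections of \cite{hall}). Fix $0<\epsilon<1/4$ and an integer $J\ge1$. Constants may depend on $\gamma,\tau,\epsilon$ and $J$. Put
\[
 N=\lfloor p^{(1/2-2\epsilon)/(1-\gamma)}\rfloor\quad(\gamma<1),\qquad
 N=\lfloor p^{1/\epsilon}\rfloor\quad(\gamma\ge1).
\]
In both cases $t_N=\sum_{j\le N}\lambda_j=O(p^{1/2-2\epsilon})$. Let $Q=H_N+t_N$, and let $g_1,\ldots,g_p$ be independent centred Gaussian vectors with covariance $\operatorname{diag}(\lambda_1,\ldots,\lambda_N,0,\ldots)$. Set $\widehat Q=p^{-1}\sum_i(g_i^\top X)^2$.

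Given $X$, we have $\log\widehat Q=\log Q+\zeta$, where $\zeta$ is distributed as $\log(\chi_p^2/p)$. Chernoff's bound gives $\Prob(|\zeta|>t)\le2e^{-cp\min(t,t^2)}$, so $\E|\zeta|^j=O(p^{-j/2})$ for each $j$. Define
\[
 b_0=1,\qquad b_j=-\sum_{i=1}^jb_{j-i}\frac{\E\,\zeta^i}{i!}=O(p^{-j/2}).
\]

Let $f(y)=\sig(\tau(e^y-t_N))$ and $R=p^{1/2-\epsilon}$. Each derivative of the sigmoid is bounded in modulus by a multiple of $\sig(1-\sig)$. Therefore $|f^{(j)}|\le CR^jf(1-f)$ for $1\le j\le J$ and $y\le1+\log R$. On that half-line put $\psi=\sum_{j<J}b_jf^{(j)}$, and elsewhere put $\psi=1$. On the half-line $|\psi-f|\le Cp^{-\epsilon}f(1-f)$, so $0\le\psi\le1$ for large $p$.

For $y\le\log R$ and $\zeta\le1$, Taylor's theorem gives
\[
 \Bigl|\psi(y+\zeta)-\sum_{i+j<J}b_j\frac{\zeta^i}{i!}f^{(i+j)}(y)\Bigr|
 \le CR^J\sum_{j<J}|b_j||\zeta|^{J-j}.
\]
The polynomial in $\zeta$ has mean $f(y)$, by the choice of the $b_j$, and is bounded in $L^2$. The event $\zeta>1$ has exponentially small probability. Consequently
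\[
 |\E\,\psi(y+\zeta)-f(y)|\le\delta:=Cp^{-J\epsilon}\qquad(y\le\log R).
\]

Let $r$ be the average over $g_1,\ldots,g_p$ of the predictors $(\psi(\log\widehat Q)+\delta)/(1+2\delta)$. On $\{Q\le R\}$, it gives each outcome at least $1/(1+2\delta)$ times the probability given by $f(\log Q)=\sig(\tau H_N)$. Elsewhere it gives each outcome probability at least $\delta/(1+2\delta)$. Since $\sig'\le1/4$, the regret of $\sig(\tau H_N)$ is at most $\tau^2s_N^2/8$. Thus
\[
 \Ens^{\log}_{p,\tau}\le\tau^2s_N^2/8+2\delta+\Prob(Q>R)\log(2+1/\delta).
\]
The moments of $H_N$ of each order are bounded uniformly in $N$, and $t_N=o(R)$. The last term therefore decays faster than any power of $p$. Choose $J$ so large that $\delta=O(s_N^2)$. The regret is then $O(N^{1-2\gamma})$, and letting $\epsilon\downarrow0$ proves the stated limits.

\emph{Deterministic labels.} The logarithmic loss is at least $|r-Y|$. Apply Lemma~\ref{lem:local}(ii) with $\mu=\lambda$, $c=0$, $T_p=0$, $\epsilon=1$, $v_0=\one_{\{u<0\}}$ and $v_1=\one_{\{u>0\}}$. Here $\cR(v_0,v_1)=\E|\xi|$, which is bounded away from zero on $\cC$. This gives a lower bound of order $s_p$. The single student $\sig(H_p/s_p)$ has loss $O(s_p)$ by \cite[Proposition 5.10]{shah}, whose proof applies equally when $d=\infty$.
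\end{proof}

\section{Discussion and concluding remarks}\label{sec:discussion}

A single student pays for the whole variance of the spectral tail. An ensemble converts part of that error into variation between its members, and the teacher's own noise can absorb the variation. For a summable spectrum the conversion can be complete. The sampling noise then has standard deviation asymptotic to $s_p/\eta_c$, and Theorem~\ref{thm:link} shows that no choice of projections or decoders can manage with less. When $\gamma<1$, complete conversion is impossible, and the regret at fixed temperature still follows a power law. For deterministic labels there is no thermal noise to use, so only the constant can improve. The factor of two between the two exponents in \cite{shah} is therefore specific to students whose directions are fixed.

The results concern the law of the generated label. Drawing a label requires one member, whereas evaluating the averaged probability requires many, and we have not bounded their number. The choice of member is independent of the input. We obtain the exact leading coefficient only for the Gaussian canonical loss. Under logarithmic loss we determine the exponents, but not the subpolynomial factors at fixed temperature, the precise decay for $\gamma\ge1$, or the constant for deterministic labels.

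\begin{thebibliography}{99}

\bibitem{bardenet}
\textsc{R. Bardenet, A. Doucet, and C. Holmes}, \emph{On Markov chain Monte Carlo methods for tall data}, J. Mach. Learn. Res., 18(47) (2017), pp. 1--43.

\bibitem{barnes}
\textsc{L. P. Barnes, S. Cameron, and B. Howard}, \emph{On unbiased low-rank approximation with minimum distortion}, preprint, arXiv:2505.09647, 2025.

\bibitem{benzing}
\textsc{F. Benzing, M. M. Gauy, A. Mujika, A. Martinsson, and A. Steger}, \emph{Optimal Kronecker-sum approximation of real time recurrent learning}, in Proceedings of the 36th International Conference on Machine Learning, 2019, pp. 604--613.

\bibitem{ceperley}
\textsc{D. M. Ceperley and M. Dewing}, \emph{The penalty method for random walks with uncertain energies}, J. Chem. Phys., 110 (1999), pp. 9812--9820.

\bibitem{freund}
\textsc{Y. Freund and R. E. Schapire}, \emph{Game theory, on-line prediction and boosting}, in Proceedings of the Ninth Annual Conference on Computational Learning Theory, 1996, pp. 325--332.

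\bibitem{hall}
\textsc{P. Hall and M. A. Martin}, \emph{On bootstrap resampling and iteration}, Biometrika, 75 (1988), pp. 661--671.

\bibitem{harrow}
\textsc{A. W. Harrow, A. Lowe, and F. Witteveen}, \emph{Randomized truncation of quantum states}, preprint, arXiv:2510.08518, 2025.

\bibitem{ruben}
\textsc{B. S. Ruben, W. L. Tong, H. T. Chaudhry, and C. Pehlevan}, \emph{No free lunch from random feature ensembles}, preprint, arXiv:2412.05418, 2024.

\bibitem{seita}
\textsc{D. Seita, X. Pan, H. Chen, and J. Canny}, \emph{An efficient minibatch acceptance test for Metropolis--Hastings}, preprint, arXiv:1610.06848, 2016.

\bibitem{shah}
\textsc{A. A. Shah}, \emph{Sharp prediction regret under information restriction: canonical losses and singular limits}, arXiv preprint, November 2026.

\end{thebibliography}
\end{document}
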